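# How Much Spectral Shrinkage Can a Kernel Mean Estimator Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the empirical kernel mean by a constant slightly below one lowers its mean-squared error for every distribution that is not too concentrated. Muandet, Sriperumbudur and Schölkopf replaced the constant by a spectral filter and left open whether this guarantee survives. We study the question for nonnegative translation invariant kernels. In large samples, L2 boosting, iterated Tikhonov regularization and truncated SVD never have the guarantee. Tikhonov regularization can have it exactly when the kernel satisfies Frostman's maximum principle, which is impossible in dimension two or more. We then ask how much any continuous monotone filter with the guarantee can shrink at the average eigenvalue $1/n$. Under the maximum principle the optimal amount is of order $1/\log n$, and an explicit filter attains it. For the Gaussian kernel in dimension $d\ge n$ it is $n^{-1+o(1)}$, which is essentially what a constant already achieves.

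## 1 Introduction

The kernel mean represents a probability distribution as an element of a reproducing kernel Hilbert space (RKHS), and it is usually estimated by an empirical average. Following [2], Muandet, Sriperumbudur and Schölkopf [1] showed that a fixed multiple of this average has smaller risk throughout a large nonparametric class, at every sample size. They also introduced the spectral kernel mean shrinkage estimator (Spectral-KMSE), which shrinks more strongly along kernel PCA directions of low variance. They proved its consistency. At the end of their Section 4, they left open whether it has a similar uniform guarantee, with either a fixed or a data-dependent parameter.

The later guarantees of this kind that we know of concern scalar shrinkage. The paper [3] extends the uniform result to other shrinkage targets and gives an oracle inequality for a data-dependent scalar, whose remainder is improved in [4]. For the Tikhonov filter, [3] proves $\sqrt n$-consistency. The minimax lower bounds of [5, 6] show that the rate $n^{-1/2}$ is optimal, but they do not compare estimators that share this rate. Dominance among monotone filters has been studied in the different setting of linear regression [7].

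In this work we answer the question for the monotone filters used in [1]. The answer is negative except for Tikhonov regularization with certain kernels on the line, and even there the parameter must be exponentially small. This leaves the possibility that a better filter exists, so we next optimize over filters. For the Laplace kernel on the line we construct one that keeps the guarantee and gains polynomially more than any constant on heavy-tailed data. For the Gaussian kernel in high dimension, where the experiments of [1] report the largest benefit, we show that the guarantee leaves almost no room for spectral shrinkage.

Section 2 formulates the problem and introduces the maximum principle. Section 3 treats the filters of [1], and Section 4 treats general monotone filters. The proofs are in the appendix.

## 2 Safe shrinkage of the kernel mean

**Preliminaries:** Let $k(x,y)=\psi(x-y)$ on $\mathbb R^d$, where $\psi$ is continuous, nonnegative and strictly positive definite, $\psi(0)=1$, and $\psi$ vanishes at infinity. Examples are the Gaussian, Laplace, Matérn and inverse multiquadric kernels with fixed bandwidth. Write $k_x=k(x,\cdot)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the RKHS. For an i.i.d. sample $X_1,\dots,X_n$ from $\mathbb P$, put
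$$\mu=\int k_x\,d\mathbb P(x),\qquad \hat\mu=\frac1n\sum_{i}k_{X_i},\qquad \widehat{\mathcal C}=\frac1n\sum_i k_{X_i}\otimes k_{X_i}.$$
The risk of $\hat\mu$ is $\Delta=\mathbb E\|\hat\mu-\mu\|^2=(1-\|\mu\|^2)/n$.

The Spectral-KMSE with filter function $g$ is $\widehat{\mathcal C}g(\widehat{\mathcal C})\hat\mu$. We identify a filter with its residual $r(\gamma)=1-\gamma g(\gamma)$, which is the amount of shrinkage at the eigenvalue $\gamma\in[0,1]$. The estimator is then $\hat\mu_r=\hat\mu-r(\widehat{\mathcal C})\hat\mu$, and its *gain* is
$$G(r,\mathbb P):=\Delta-\mathbb E\|\hat\mu_r-\mu\|^2=2\,\mathbb E\langle\hat\mu-\mu,r(\widehat{\mathcal C})\hat\mu\rangle-\mathbb E\|r(\widehat{\mathcal C})\hat\mu\|^2.\tag{1}$$

**The uniform guarantee:** Fix $A\in(0,1)$ and let $\mathcal P_A=\{\mathbb P:\|\mu\|^2<A\}$. These are the classes that appear in [1, Theorem 1(ii)].

**Definition 1.** A filter $r$ is *safe* at sample size $n$ if $G(r,\mathbb P)>0$ for every $\mathbb P\in\mathcal P_A$.

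This is the conclusion of that theorem, which [1] discusses under the name admissibility. The filter may depend on $n$, $k$ and $A$. A constant filter $r\equiv\alpha$ has gain $2\alpha\Delta-\alpha^2(\Delta+\|\mu\|^2)$. Thus $\alpha=(1-A)/n$ is safe, and at a fixed $\mathbb P$ no constant gains more than $\Delta^2/\|\mu\|^2=O(n^{-2})$.

**The maximum principle:** For nonconstant filters, a property from potential theory becomes relevant.

**Definition 2.** The kernel satisfies (Frostman's) *maximum principle* if every finite sum $\sum_i\alpha_ik_{x_i}$ with $\alpha_i>0$ attains its maximum over $\mathbb R^d$ at one of the points $x_i$.

**Proposition 1.** *(i) For $d=1$, the maximum principle holds if $\psi$ is convex on $[0,\infty)$, and fails if $\psi$ is differentiable at $0$.*

*(ii) For $d\ge2$, it fails for every $\psi$.*

*Remark.* The convex case, which includes the Laplace kernel, is classical; see [8] and the survey [9]. Part (ii) reflects the fact that points have zero capacity in the plane. It may be known in potential theory, and we include a short proof.

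## 3 The classical spectral filters

The following filters are used in [1].

| Algorithm | Residual $r(\gamma)$ |
|---|---|
| Tikhonov | $\lambda/(\gamma+\lambda)$ |
| L2 boosting (Landweber) | $(1-\gamma)^t$, $t\ge1$ |
| Iterated Tikhonov | $(\lambda/(\gamma+\lambda))^t$, $t\ge2$ |
| Truncated SVD | $\mathbf 1\{\gamma<\lambda\}$ |

Call a nonincreasing $r:[0,1]\to[0,1]$ *steep* if $\gamma^{3/2}r(\gamma)$ is nonincreasing on $\{r\le1/16\}$. Truncated SVD is clearly steep. On that set, $-\gamma r'/r$ is at least $\log16$ for L2 boosting and at least $t(1-16^{-1/t})\ge3/2$ for iterated Tikhonov. So these filters are steep too, for all values of their parameters.

**Theorem 2.** *There are $c>0$ and $n_0$, depending on $k$ and $A$, such that the following hold.*

*(i) There is a finitely supported $\mathbb P_0\in\mathcal P_A$ such that, for all $n\ge n_0$, every steep filter has $G(r,\mathbb P_0)\le0$. Equality holds only if $\hat\mu_r=\hat\mu$ almost surely. Moreover, with probability at least $1-e^{-cn}$ under $\mathbb P_0$,*
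$$\|\hat\mu_r-\mu\|\ge\|\hat\mu-\mu\|\quad\text{for all steep and all Tikhonov filters simultaneously.}$$

*(ii) If the maximum principle fails, there is a finitely supported $\mathbb P_1\in\mathcal P_A$ at which the Tikhonov filter has negative gain for all $\lambda>0$ and all $n\ge n_0$.*

*(iii) If the maximum principle holds, then for every $n$ the Tikhonov filter is safe for all sufficiently small $\lambda>0$. For $n\ge n_0$ it is safe only if $\lambda\le e^{-cn}$.*

*Remark.* (i) By Proposition 1, no filter in the table is safe in large samples when $d\ge2$, or for the Gaussian kernel in any dimension.

(ii) The simultaneous statement covers data-dependent parameters. Any rule that selects a filter from the table, including cross-validation or a rule that knows $\mu$, gains at most $2e^{-cn}$ at $\mathbb P_0$. The safe constant above gains an amount of order $n^{-2}$ there.

(iii) The theorem does not conflict with the experiments in [1], which concern particular distributions.

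## 4 Limits of spectral shrinkage

Call a filter *monotone* if it is a continuous nonincreasing function $r:[0,1]\to[0,1]$. Since $\widehat{\mathcal C}$ has trace one and rank at most $n$, we measure shrinkage at the eigenvalue $1/n$:
$$r_n^{\max}:=\sup\{r(1/n): r\text{ is monotone and safe at sample size }n\}.$$
This number bounds the shrinkage at all larger eigenvalues. It also determines the gain where shrinkage is most useful: as $\mathbb P$ spreads out and $\|\mu\|\to0$, the relative gain $G/\Delta$ tends to $2r(1/n)-r(1/n)^2$. Constant filters give $r_n^{\max}\ge(1-A)/n$.

**Theorem 3.** *(i) For every kernel and every $n>A^{-3/2}$, we have $r_n^{\max}\le33/\log n$.*

*(ii) Suppose the maximum principle holds. Put $\Lambda_n=1+\log(n+1)$ and $a_n=\frac{1-A}{2(n+1)\Lambda_n}$. For every $n\ge1$, the monotone filter*
$$r^*(\gamma)=a_n\left(\frac1{\gamma+1/n}+\frac{\log(1+n\gamma)}{\Lambda_n\gamma}\right)$$
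*is safe, and $r^*(1/n)\ge(1-A)/(8\Lambda_n)$. Hence $r_n^{\max}\asymp1/\log n$. Furthermore, for every $\mathbb P\in\mathcal P_A$,*
$$G(r^*,\mathbb P)\ge\frac{(1-A)^2}{16(n+1)\Lambda_n}\,\mathbb P\{x:\mu(x)\le1/n\}.$$

For the Laplace kernel and the Cauchy distribution, $\mu(x)=O(x^{-2})$, so the gain is at least of order $n^{-3/2}/\log n$. No constant gains more than $O(n^{-2})$ there, even if it is tuned to the distribution. The first term of $r^*$ produces this gain, and the second pays for the squared norm in (1). The logarithm resembles the harmonic sums used to shrink Poisson counts [10]. The proof of (i) adapts the differential inequality method of Hodges and Lehmann [11].

For the Gaussian kernel in high dimension, no such construction exists.

**Theorem 4.** *Let $\varepsilon>0$. There is $n_0=n_0(A,\varepsilon)$ such that the following hold for every Gaussian kernel on $\mathbb R^d$ with $d\ge n\ge n_0$.*

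*(i) $(1-A)/n\le r_n^{\max}\le n^{-1+\varepsilon}$.*

*(ii) Every safe monotone filter satisfies $G(r,\mathbb P)\le n^{-17/16+\varepsilon}$ at every distribution $\mathbb P$.*

The proof places heavy atoms on a sphere and light atoms on a smaller concentric sphere. The light atoms are observed unreliably, so their weights ought to be reduced. However, the kernel interpolant of the constant $1$ on the outer atoms exceeds $1$ on the inner ones. As a result, damping small eigenvalues *increases* the weights of the light atoms. This loss can be offset only by comparable shrinkage at larger eigenvalues. Repeating the argument leads to the top of the spectrum, where a safe filter can shrink by only $O(1/n)$.

## 5 Conclusion

The uniform guarantee of [1] extends to spectral filters in a way that depends strongly on the kernel. The largest safe shrinkage is of order $1/\log n$ for convex kernels on the line and $n^{-1+o(1)}$ for the Gaussian kernel in high dimension. We have not determined its order for the Gaussian kernel in fixed dimension, and we do not claim that the exponent $17/16$ is optimal. Accelerated L2 boosting, the remaining algorithm of [1], has a residual that changes sign and is not covered.

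# Appendices

## A Consequences of the maximum principle

For a finite set $S$, let $h_S$ be the element of $\operatorname{span}\{k_x:x\in S\}$ that equals $1$ on $S$. The following lemma is a finite version of classical results on symmetric kernels [12].

**Lemma 5.** *(a) Assume the maximum principle. Let $\mathbf K$ be the Gram matrix of points $x_1,\dots,x_m$, possibly repeated, and let $\mathbf D\ge0$ be diagonal with $\mathbf K+\mathbf D$ invertible. Then $\alpha=(\mathbf K+\mathbf D)^{-1}\mathbf 1\in[0,1]^m$, and $\sum_i\alpha_ik_{x_i}\le1$ everywhere.*

*(b) The maximum principle holds if and only if $h_S\le1$ for all finite $S$. In that case, for every finite $S$ and every $z$, there are weights $\sigma_x\ge0$ of total mass at most one with $\sum_{x\in S}\sigma_xk_x\ge k_z$ on $S$.*

*Proof.* (a) Minimize $\alpha^\top(\mathbf K+\mathbf D)\alpha-2\,\mathbf 1^\top\alpha$ over $\alpha\ge0$, and put $f=\sum_i\alpha_ik_{x_i}$. At the minimum, $f(x_i)+\mathbf D_{ii}\alpha_i\ge1$, with equality when $\alpha_i>0$. The maximum principle gives $f\le1$ everywhere, so equality also holds when $\alpha_i=0$. Finally, $\alpha_i\le f(x_i)\le1$ because $k\ge0$.

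(b) Necessity is (a) with $\mathbf D=0$. Suppose all the functions $h_S$ are at most $1$. Let $u=\sum_{x\in S}\sigma_xk_x$ minimize $\|k_z-u\|$ over $\sigma\ge0$. Then $u\ge k_z$ on $S$, with equality on the support $T$ of $\sigma$. Hence
$$\sum_x\sigma_x=\langle u,h_T\rangle=\langle k_z,h_T\rangle\le1.$$
For $f=\sum_{x\in S}\alpha_xk_x$ with $\alpha_x>0$, we obtain $f(z)\le\langle f,u\rangle=\sum_x\sigma_xf(x)\le\max_Sf$. ∎

We also record some identities that hold for every kernel. Put $\ell=n\lambda$, let $\mathbf K_j$ be the Gram matrix of $X_1,\dots,X_j$, and define
$$\alpha^{(j)}=(\mathbf K_j+\ell)^{-1}\mathbf 1,\qquad M_j=\mathbf 1^\top\alpha^{(j)},\qquad f_\lambda=(\widehat{\mathcal C}+\lambda)^{-1}\hat\mu=\sum_{i\le n}\alpha_i^{(n)}k_{X_i}.$$
The Tikhonov estimator is $\hat\mu-\lambda f_\lambda$. Write $\mathbb Pf=\int f\,d\mathbb P$. Since $f_\lambda(X_i)=1-\ell\alpha^{(n)}_i$,
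$$\langle\hat\mu-\mu,f_\lambda\rangle=1-\mathbb Pf_\lambda-\lambda M_n,\qquad\|f_\lambda\|^2\le M_n.\tag{2}$$

## B Proof of Proposition 1

(i) If $\psi$ is convex on $[0,\infty)$, it is also nonincreasing there. A positive combination of its translates is therefore convex between consecutive centres and decreases away from their convex hull. Its maximum is at a centre.

Conversely, the maximum principle gives $h_{\{x,-x\}}(0)=2\psi(x)/(1+\psi(2x))\le1$. Iterating, we get $1-\psi(x)\le2^j(1-\psi(2^{-j}x))$. If the even function $\psi$ is differentiable at $0$, the right side tends to zero. Then $\psi\equiv1$, a contradiction.

(ii) Assume the maximum principle and restrict $\psi$ to a plane. The function $v=(\psi-\frac12)_+$ vanishes outside a disc $B=\{|x|\le\rho\}$. For small $h>0$, let $\Gamma=h\mathbb Z^2$ and $S=(\Gamma\cap B)\setminus\{0\}$.

Apply Lemma 5(b) with $z=0$. The weights $\sigma$ are not all zero, and they can be symmetrized because $\psi$ is even. On $S$ we have $\psi-\frac12\le\sigma*(\psi-\frac12)\le\sigma*v$. After scaling $\sigma$ up to mass one, it follows that
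$$v\le\sigma*v\quad\text{on }\Gamma\setminus\{0\}.$$

For finitely supported functions on $\Gamma$, define
$$\mathcal E(f,g)=\sum_{x,y}\sigma_{x-y}(f(x)-f(y))(g(x)-g(y))=2\sum_x g(x)(f-\sigma*f)(x).$$
Let $\xi$ be finitely supported with $\xi(0)=1$, and put $w=(1-\xi)v$. Then $\mathcal E(v,(1-\xi)^2v)\le0$, and expanding squares gives
$$\mathcal E(w,w)=\mathcal E(v,(1-\xi)^2v)+\sum_{x,y}\sigma_{x-y}v(x)v(y)(\xi(x)-\xi(y))^2\le\mathcal E(\xi,\xi).$$
So some $x\in S$ satisfies $\|w-\tau_xw\|_2\le\|\xi-\tau_x\xi\|_2$, where $\tau_x$ is translation and the norm is that of $\ell^2(\Gamma)$.

For $j=\lfloor2\rho/|x|\rfloor+1\le3\rho/|x|$, the functions $w$ and $\tau_{jx}w$ have disjoint supports. Hence $\|w\|_2\le j\|w-\tau_xw\|_2$. Also $\|\xi-\tau_x\xi\|_2\le(|x|/h)\|\nabla\xi\|_2$, where $\nabla$ collects the nearest-neighbour differences. Therefore $h\|w\|_2\le3\rho\|\nabla\xi\|_2$.

Take $\xi(x)=(1-\log(1+|x|/h)/\log N)_+$, for which $\|\nabla\xi\|_2^2=O(1/\log N)$ independently of $h$. Letting $h\to0$ and then $N\to\infty$ yields $\int v^2=0$, a contradiction. ∎

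## C Proof of Theorem 2

Here $c,C>0$ are constants that may change from line to line. They do not depend on $n$ or on the filter.

**Tikhonov filters at a finitely supported distribution.** Fix $\mathbb P$ with finite support $S$. Let $O\subseteq S$ be the set of observed points, and let $\hat\gamma$ be the least positive eigenvalue of $\widehat{\mathcal C}$. We always have $\|h_O\|\le C$, $\|\hat\mu\|\ge c$ and $\hat\gamma\ge c/n$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$ we have $O=S$ and $\hat\gamma\ge c$, and $\|\hat\mu-\mu\|$ is below any prescribed constant.

Since $\widehat{\mathcal C}h_O=\hat\mu$, we have $f_\lambda=h_O-\lambda(\widehat{\mathcal C}+\lambda)^{-1}h_O$. For $\lambda\le1$, the reduction in loss is therefore
$$2\lambda\langle\hat\mu-\mu,f_\lambda\rangle-\lambda^2\|f_\lambda\|^2\le2\lambda(1-\mathbb Ph_O)+\lambda^2\big(C\|\hat\mu-\mu\|/\hat\gamma-c\big).$$
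For $\lambda\ge1$ we have $c\le\|\lambda f_\lambda\|\le1$, so the reduction is at most $2\|\hat\mu-\mu\|-c$.

Because $\mathbb Ph_S=1$, this proves the assertion about Tikhonov filters in (i), for any finitely supported $\mathbb P_0$. Taking expectations for large $n$, we get $G<0$ for $\lambda\ge1$, and
$$G\le2\lambda\,\mathbb E(1-\mathbb Ph_O)-c\lambda^2\qquad(\lambda\le1).\tag{3}$$
The expectation in (3) is exponentially small, which proves the last assertion of (iii).

**Part (ii).** By Lemma 5(b), there are a finite $T$ and a point $z$ with $h_T(z)>1$. This inequality persists if we add to $T$ points that are sufficiently far from each other and from $T\cup\{z\}$. Let $\mathbb P_1$ give mass $p$ to $z$ and mass $2p$ to each point of $T$. With enough added points, $\mathbb P_1\in\mathcal P_A$. Then
$$\mathbb E(1-\mathbb P_1h_O)=p\,(1-h_T(z))(1-p)^n+O((1-2p)^n),$$
which is negative for large $n$. Now apply (3).

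**Part (iii).** Lemma 5(a) gives $f_\lambda\le1$ and $M_n\le n$. By (2),
$$G\ge2\lambda\,\mathbb E(1-\mathbb Pf_\lambda)-3n\lambda^2.$$
It suffices to bound the expectation below by a positive number independent of $\lambda$ and of $\mathbb P\in\mathcal P_A$. Its integrand is nonnegative, and $\mathbb Pf_\lambda\le\|\mu\|\sqrt{M_n}$.

If $\|\mu\|^2\le1/(4n)$, then $\mathbb Pf_\lambda\le1/2$. Otherwise, since $\psi$ vanishes at infinity, some ball of radius depending only on $n$ and $\psi$ has mass at least $1/(8n)$. Cover this ball by finitely many sets so small that $k\ge\sqrt A$ within each. One of them has mass at least $\epsilon=\epsilon(n,\psi,A)>0$, and with probability at least $\epsilon^n$ it contains the whole sample. On that event $1\ge f_\lambda(X_1)\ge\sqrt A\,M_n$, so $\mathbb Pf_\lambda\le A^{1/4}<1$.

**Part (i) for steep filters.** Take $m>1/A$ distant points with Gram matrix $\mathbf K$, and work in the span of their kernel sections. Let $\mathbb P_0$ have masses proportional to $\mathbf K^{-1}\mathbf 1$. Then $\mu$ equals $\gamma_0:=\|\mu\|^2$ on the support.

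Put $\eta=\gamma_0/256$. If the points are distant enough, the masses are positive, $\gamma_0<A$, and all eigenvalues of $\mathbb E\widehat{\mathcal C}$ lie within $\eta/2$ of $\gamma_0$. The event $E$ that all eigenvalues of $\widehat{\mathcal C}$ lie within $\eta$ of $\gamma_0$ then has probability at least $1-e^{-cn}$ for large $n$.

For every sample, $\widehat{\mathcal C}\mu=\gamma_0\hat\mu$. The spectral measure $\nu$ of $\widehat{\mathcal C}$ at the unit vector $\mu/\|\mu\|$ has mean $\gamma_0$. With $q(\gamma)=\gamma r(\gamma)$, we obtain
$$\gamma_0\|\hat\mu_r-\mu\|^2=\int(\gamma-\gamma_0-q)^2\,d\nu.$$
Hence, for any constant $b$,
$$H:=\gamma_0\big(\|\hat\mu_r-\mu\|^2-\|\hat\mu-\mu\|^2\big)=\int\big[q^2-2(q-b)(\gamma-\gamma_0)\big]\,d\nu.$$
The variance $V\le1$ of $\nu$ has expectation $\gamma_0\Delta$, so $\mathbb E[V\mathbf 1_E]\ge c/n$ for large $n$.

Suppose first that $r(\gamma_0)\le1/64$, and take $b=q(\gamma_0)$. Steepness gives $q(\gamma)\le b\sqrt{\gamma_0/\gamma}$ for $\gamma\ge\gamma_0$. The reverse inequality holds on $[\gamma_0/2,\gamma_0]$, either by steepness or because $r(\gamma)>1/16\ge4r(\gamma_0)$. So the integrand is at least $q^2+cb(\gamma-\gamma_0)^2$ on $[\gamma_0/2,1]$, and at least $q^2-2b$ elsewhere. Thus $H\ge0$ on $E$, and for large $n$,
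$$\mathbb EH\ge\mathbb E\int q^2d\nu+b\,(c/n-2e^{-cn})\ge\gamma_0\,\mathbb E\|\hat\mu_r-\hat\mu\|^2.$$

Suppose next that $r(\gamma_0)>1/64$. Take $b=\eta$ and write $x=\gamma-\gamma_0$. For $0\le x\le\eta$ the integrand is at least $(q-x)^2+x^2$. For $-\eta\le x\le0$ we have $q\ge\gamma_0/128=2\eta$, so it is at least $q^2-2\eta^2\ge x^2$. Thus $H\ge V$ on $E$, while $H\ge-1$ always. Hence $\mathbb EH>0$ for large $n$. ∎

## D Proof of Theorem 3

From now on, write $R(t)=r(t/n)$ and $Q(t)=tR(t)$ for $0\le t\le n$.

**Part (i).** Place masses $p_x$ with $\sum_xp_x^2<A$ on finitely many points, and let their mutual distances tend to infinity. Their Gram matrix tends to the identity. By continuity of $r$, safety implies
$$\sum_x\phi(p_x)\ge0,\qquad \phi(p):=\mathbb E\big[2Q(N)(N-np)-Q(N)^2\big],\quad N\sim\operatorname{Bin}(n,p).\tag{4}$$

Note that $\phi(p)\le\operatorname{Var}N\le np$. For $p<A$, use $\lfloor1/p\rfloor\ge1/(2p)$ atoms of mass $p$ and one atom for the remainder. This gives $\phi(p)\ge-2np^2$.

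The function $F(p)=\mathbb EQ(N)$ satisfies $p(1-p)F'(p)=\mathbb E[Q(N)(N-np)]$. Therefore
$$2p(1-p)F'(p)\ge F(p)^2-2n^{-1/3}\qquad(n^{-1}\le p\le n^{-2/3}).$$
If $F(1/n)\ge2n^{-1/6}$, then $F$ increases on this interval and $4pF'\ge F^2$. Integrating $F'/F^2$ gives $F(1/n)\le12/\log n$. The same bound holds if $F(1/n)<2n^{-1/6}$. Finally, $F(1/n)\ge R(1)(1-1/n)^{n-1}\ge R(1)/e$, and $12e<33$.

**Part (ii).** We first bound the cross term in (1). Let $X_{n+1}$ be a further observation, and keep the notation of Appendix A.

**Lemma 6.** *Assume the maximum principle, and let $\alpha$ be the last coordinate of $\alpha^{(n+1)}$. For every $\mathbb P$ and every $\ell=n\lambda>0$,*
$$I(\ell):=\mathbb E\langle\hat\mu-\mu,f_\lambda\rangle\ge(1-\|\mu\|^2)\,\ell\,\mathbb E\alpha^2.$$

*Proof.* Put $\mathbf k=(k(X_i,X_{n+1}))_{i\le n}$, $U=1-f_\lambda(X_{n+1})$ and $\sigma^2=1-\mathbf k^\top(\mathbf K_n+\ell)^{-1}\mathbf k>0$. Block inversion gives
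$$\alpha=\frac U{\sigma^2+\ell},\qquad M_{n+1}=M_n+\alpha U\ge M_n.\tag{5}$$
Apply Lemma 5(a) with $\mathbf D=\operatorname{diag}(\ell,\dots,\ell,0)$. The last weight is then $U/\sigma^2$, so $0\le U\le\sigma^2$. Consequently $0\le\alpha<1$ and $U\ge\ell\alpha/(1-\alpha)$.

By exchangeability, $\mathbb EM_{n+1}=(n+1)\mathbb E\alpha$. With $B=n+1+\ell$, equations (2) and (5) yield
$$I(\ell)=\mathbb E\big[U(1+\lambda\alpha)-\lambda(n+1)\alpha\big]\ge\lambda\,\mathbb E\frac{\alpha(B\alpha-1)}{1-\alpha}\ge\frac{\lambda B}{B-1}\big(B\,\mathbb E\alpha^2-\mathbb E\alpha\big).$$
The last step holds because $\frac1{1-\alpha}-\frac B{B-1}$ has the same sign as $B\alpha-1$.

Let $u=\mathbf 1/\sqrt{n+1}$. By Jensen's inequality,
$$\mathbb E\alpha=\mathbb E\,u^\top(\mathbf K_{n+1}+\ell)^{-1}u\ge(1+n\|\mu\|^2+\ell)^{-1}.$$
Together with $\mathbb E\alpha^2\ge(\mathbb E\alpha)^2$, this gives $\mathbb E\alpha\le(1+n\|\mu\|^2+\ell)\mathbb E\alpha^2$. So $B\,\mathbb E\alpha^2-\mathbb E\alpha\ge n(1-\|\mu\|^2)\mathbb E\alpha^2$, which proves the lemma. ∎

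The filter $r^*$ is a positive mixture of resolvents:
$$r^*(\gamma)=\frac{a_n}{\gamma+1/n}+\frac{a_n}{\Lambda_n}\int_{1/n}^\infty\frac1{\gamma+\lambda}\,\frac{d\lambda}\lambda.$$
In particular, it is continuous and decreasing. The inequality $(1+x)\log(1+x)\le x(1+\log(1+x))$ gives $r^*(\gamma)\le2a_n/(\gamma+1/n)\le1$. Also $r^*(1/n)\ge na_n/2\ge(1-A)/(8\Lambda_n)$.

Let $\bar M$ be the value of $\mathbb EM_{n+1}$ at $\ell=1$. By (2) and (5),
$$\mathbb E\|r^*(\widehat{\mathcal C})\hat\mu\|^2\le4a_n^2\bar M.$$
On the other hand, $(n+1)\mathbb E\alpha^2=\mathbb E\,\mathbf 1^\top(\mathbf K_{n+1}+\ell)^{-2}\mathbf 1$, whose integral over $\ell\ge1$ is $\bar M$. For $\mathbb P\in\mathcal P_A$, Lemma 6 therefore gives
$$\frac{2a_n}{\Lambda_n}\int_1^\infty I(\ell)\,\frac{d\ell}\ell\ge\frac{2a_n(1-A)}{\Lambda_n(n+1)}\,\bar M=4a_n^2\bar M.$$
Substituting in (1), and now taking $\ell=1$ in $\alpha$, we obtain
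$$G(r^*,\mathbb P)\ge2a_nI(1)\ge2a_n(1-A)\,\mathbb E\alpha^2>0.$$

At $\ell=1$ the nonnegative weights satisfy $2\alpha_i+\sum_{j\ne i}k(X_i,X_j)\alpha_j=1$, so each is at most $1/2$. Hence $2\,\mathbb E[\alpha\mid X_{n+1}]\ge1-n\mu(X_{n+1})/2$. It follows that $\mathbb E\alpha^2\ge\mathbb P\{\mu\le1/n\}/16$, which completes the proof. ∎

## E Proof of Theorem 4

Let $r$ be monotone and safe, and let $n$ be large.

**Lemma 7.** *We have $Q\le C$ on $[0,n]$, where $C$ depends only on $A$.*

*Proof.* Apply (4) to $m>1/A$ equal masses, and put $t=n/m$. Monotonicity gives
$$\mathbb E[Q(N)(N-t)]\le R(t)\,\mathbb E[N(N-t)]\le Q(t).$$
If $t$ exceeds an absolute constant, then $\Pr(t/2\le N\le t)\ge1/4$ by the Berry–Esseen theorem. So $\mathbb EQ(N)^2\ge Q(t)^2/16$, and $Q(t)\le32$.

Every sufficiently large $t'\le n$ has such a $t$ in $[At'/2,t']$, so $Q(t')\le64/A$. For bounded $t'$, use $R\le1$. ∎

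Fix an integer $J\ge8$, and put $L=n^{1/J}$ and $\beta=\log^2n$. We write $\lesssim$ for an inequality up to a factor $C\log^Cn$, with $C$ depending only on $A$ and $J$.

**Lemma 8.** *Uniformly in $0<s\le1/2$ and $1\le\theta\le n/L^8$,*
$$s\,R(2\beta s\theta)\lesssim R(L^2\theta)+\frac{R(s)}L+\frac{L^6}n.$$

*Proof.* **Construction.** Put
$$\bar n=n/L^6,\qquad\tau=\bar n/\theta\ge L^2,\qquad m=\lceil L^2\tau\rceil.$$
Then $n/m\asymp L^4\theta$ and $2m\le d$.

Take $2m$ points on distinct coordinate axes. For the Gaussian kernel, distinct points satisfy $k(x,x')=a_xa_{x'}$, where $a_x=\psi(x)$. We may therefore represent their kernel sections isometrically as
$$k_x=a_xe+\sqrt{1-a_x^2}\,\xi_x,$$
with $e$ and the $\xi_x$ orthonormal. Choose $m$ *outer* points with $a_x=a:=\sqrt A/3$ and $m$ *inner* points with $a_x=a':=\sqrt{1-s}$. Put $\kappa=a'/a-1\in[1,1/a]$.

Draw $\mathbb P$ at random as follows. The inner points have total mass $\delta\sim\operatorname{Beta}(\beta,\beta L^6)$. Independently, the outer mass is divided according to $\operatorname{Dir}(\beta,\dots,\beta)$, and the inner mass according to $\operatorname{Dir}(\tau/m,\dots,\tau/m)$. Let $N_x$ be the sample counts, and let $n'$ be the total inner count.

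Let $E$ be the event that $\mathbb P\in\mathcal P_A$ and
$$\frac{\bar n}2\le n'\le2\bar n,\qquad\frac n{2m}\le N_x\le\frac{2n}m\ \ (x\text{ outer}),\qquad N_x\le\beta\theta\ \ (x\text{ inner}).$$
It has probability $1-O(n^{-2})$. To see this, represent the masses as normalized gamma variables. Outside an event of probability $O(n^{-2})$, those of shape at least $\beta$ are within $1\%$ of their means, the inner ones are each at most $\beta/8$, and the inner ones sum to at least $\tau/2$. The inner masses are then at most $\beta\theta/(2n)$, and $\|\mu\|^2=a^2+o(1)<A$. Binomial Chernoff bounds give the assertions about the counts.

Define
$$T=n\widehat{\mathcal C},\qquad W=n\big(\hat\mu-\mathbb E[\mu\mid\text{sample}]\big),\qquad Z=\langle W,R(T)\,n\hat\mu\rangle.$$
Safety makes the cross term in (1) nonnegative on $\mathcal P_A$. Averaging over $\mathbb P$ and using $|Z|\le2n^2$, we get
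$$\mathbb E[Z\mathbf 1_E]\ge-O(1).\tag{6}$$
We now bound $Z$ from above on $E$.

**The posterior mean.** Write $W=\sum_xw_xk_x$. The posterior mean of $\delta$ is $\bar\delta=(n'+\beta)/(n+\beta+\beta L^6)$, so $n\bar\delta=n'+O(\beta)$. By conjugacy,
$$w_x=N_x-\frac{n(1-\bar\delta)}{n-n'+m\beta}(N_x+\beta)=O(\beta)\qquad(x\text{ outer}),$$
$$w_x=bN_x-(1-b)\frac\tau m\quad(x\text{ inner}),\qquad b=1-\frac{n\bar\delta}{n'+\tau}\asymp\frac1\theta.$$
Every $w_x$, and the sum of the $w_x$ over either group, is $O(\beta)$. Hence $\|W\|\lesssim\sqrt m$ and $|\langle W,k_x\rangle|\lesssim1$ for all $x$.

Decompose $W=by+\zeta+\omega$, where
$$y=\sqrt s\sum_{\text{inner}}N_x\xi_x,\qquad\zeta=\sum_{\text{outer}}w_xk_x.$$
The preceding formulas give
$$\|y\|\lesssim\theta\sqrt\tau,\qquad\|\zeta\|\lesssim\sqrt m,\qquad\|\omega\|\lesssim1+\tau/\sqrt m\lesssim\sqrt\tau/L.$$
Moreover,
$$\langle y,Ty\rangle=s^2\sum_{\text{inner}}N_x^3\le\beta s\theta\|y\|^2.\tag{7}$$
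By Cauchy–Schwarz, every vector $f$ satisfies
$$|\langle\zeta,f\rangle|\le\Big(\sum_{\text{outer}}w_x^2/N_x\Big)^{1/2}\|T^{1/2}f\|\lesssim L^{-1}\sqrt{\tau/\theta}\,\|T^{1/2}f\|.\tag{8}$$

**The spectrum of $T$.** The positive eigenvalues of $T$ are those of the matrix
$$\operatorname{diag}\big((1-a_x^2)N_x\big)+uu^\top,\qquad u_x=a_x\sqrt{N_x},$$
indexed by the observed points. They are all at least $s$. The largest, $t_1$, lies in $[|u|^2,|u|^2+2n/m]$, where $|u|^2=\langle e,Te\rangle\ge a^2n$. All the others are at most $2n/m$.

Let $v$ be the top unit eigenvector, and let $e'$ be the component of $e$ orthogonal to $v$. Expanding $\langle e,Te\rangle$ gives $|u|^2\le|u|^2(1-\|e'\|^2)+2n/m$. Also $v=t_1^{-1}\sum_xN_x\langle v,k_x\rangle k_x$. Thus
$$\|e'\|\lesssim m^{-1/2},\qquad|\langle W,v\rangle|\lesssim1.\tag{9}$$

Put $\rho=R(s)$. Since $\hat\mu$ lies in the range of $T$, replacing $R$ by $\min(R,\rho)$ does not change $Z$. We make this replacement, so that $\|R(T)\|\le\rho$.

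**Expansion of $Z$.** From $Te=\sum_xa_xN_xk_x$ we obtain $n\hat\mu=a^{-1}Te-\kappa(a'n'e+y)$. Therefore
$$Z=a^{-1}\langle W,Q(T)e\rangle-\kappa a'n'\langle W,R(T)e\rangle-\kappa\langle\zeta+\omega,R(T)y\rangle-\kappa b\langle y,R(T)y\rangle.$$

The first term is $\lesssim1$ in absolute value, by Lemma 7 and (9).

In $\langle W,R(T)e\rangle$, the component of $e$ along $v$ contributes $\lesssim R(t_1)\lesssim1/n$. Next, $|\langle by+\omega,R(T)e'\rangle|\lesssim\rho\sqrt{\tau/m}\le\rho/L$. To bound $\langle\zeta,R(T)e'\rangle$, split $e'$ at the eigenvalue $L^2\theta$. The upper part contributes at most $\|\zeta\|\|e'\|R(L^2\theta)\lesssim R(L^2\theta)$. By (8), the lower part contributes $\lesssim\rho\sqrt{\tau/m}\le\rho/L$. So the second term is $\lesssim1+\bar n(R(L^2\theta)+\rho/L)$ in absolute value.

By (7), (8) and the bound on $\omega$, the third term is $\lesssim\rho\sqrt\tau\|y\|/L\lesssim\rho\bar n/L$ in absolute value.

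For the fourth, (7) and Markov's inequality show that at least half of $\|y\|^2$ lies on eigenvalues at most $2\beta s\theta$. Hence $\langle y,R(T)y\rangle\ge\frac12R(2\beta s\theta)\|y\|^2$.

Combining these bounds with (6), we obtain
$$\theta^{-1}R(2\beta s\theta)\,\mathbb E\big[\|y\|^2\mathbf 1_E\big]\lesssim1+\bar n\big(R(L^2\theta)+\rho/L\big).$$
The squared inner Dirichlet proportions have expected sum at least $1/(\tau+1)$. Thus
$$\mathbb E\|y\|^2\ge\frac{s\,(n\,\mathbb E\delta)^2}{\tau+1}\ge c\,s\bar n\theta.$$
Since $\|y\|^2\le sn^2$, the complement of $E$ contributes only $O(s)$ to this expectation. Dividing by $\bar n$ proves the lemma. ∎

**Part (i).** The lower bound comes from the constant filter. For the upper bound, let $s=(2\beta)^{-i}$ with $1\le i\le J$, so that the factor $s$ in Lemma 8 can be absorbed into $\lesssim$. Put $\epsilon_s=R(s)/L+L^6/n$. Taking $\theta=1$, and then $\theta=L^j$ for $1\le j\le J-8$, gives
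$$R(2\beta s)\lesssim R(L^2)+\epsilon_s,\qquad R(L^{j+1})\le R(2\beta sL^j)\lesssim R(L^{j+2})+\epsilon_s.$$
By Lemma 7, $R(L^{J-6})\lesssim L^6/n$. Chaining these inequalities yields
$$R(2\beta s)\lesssim R(s)/L+L^6/n.$$
Apply this for $i=1,\dots,J$ in turn, and use $R\le1$ at the last step. We get
$$r(1/n)=R(1)\lesssim L^{-J}+L^6/n\le2n^{-1+6/J}.$$
Choosing $J>6/\varepsilon$ proves (i).

**Part (ii).** Take $J=8$, $\theta=1$ and $s=t/(2\beta)$, where $0<t\le1$. Lemmas 7 and 8 give $Q(t)\lesssim n^{-1/8}$. For $t\ge1$ we have $Q(t)R(t)\le CR(1)\lesssim n^{-1/8}$. Hence $\sup_tQ(t)R(t)\lesssim n^{-1/8}$.

For every sample,
$$\|r(\widehat{\mathcal C})\hat\mu\|^2=n^{-2}\,\mathbf 1^\top\mathbf K_nR(\mathbf K_n)^2\mathbf 1\le n^{-1}\sup_tQ(t)R(t)\lesssim n^{-9/8}.$$
By (1) and Cauchy–Schwarz, $G(r,\mathbb P)\lesssim\sqrt\Delta\,n^{-9/16}\le n^{-17/16}$ for every $\mathbb P$. ∎
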